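# How Many Actions to Add: Optimal Human Effort in Unstructured MDPs with a Sparse Dirichlet Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent may ask a human for a new action at any state it chooses. We determine how many requests it needs, up to a factor $S^{o(1)}$, in a Bayesian model with no structure. There are $S$ states, one outcome for each reward and next state, and one initial action per state whose outcome is uniform. Proposed actions are independent draws from a symmetric Dirichlet distribution of fixed total mass $\alpha$, and are observed exactly.

For $\alpha=1$, the sparse prior of Mandel et al. 2017, and horizon $H$, the answer is $\min\{H^2,S^{3/5}\}$. With polynomially fewer requests, every strategy gains a vanishing amount. With polynomially more, an efficient strategy earns nearly the maximum reward. For $H\ge S$ we find the exponent for every $\alpha>0$: it rises from $1/2$ to $2/3$ and equals $3/5$ throughout $1/2\le\alpha\le1$. At these horizons, Expected Local Improvement with exact values and answer-independent tie-breaking needs $S^{1-o(1)}$ requests.

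## Introduction

Mandel et al. 2017 introduced the problem of choosing the states at which a human should add actions, and proposed the Expected Local Improvement (ELI) rule. Their aim was to save human effort. Their Lemma 1 shows that when actions are drawn from a Dirichlet prior, ELI eventually uncovers a near-optimal policy. It does not say how many requests this takes, or how few a better rule would need.

We study this question for the uninformative outcome spaces and the sparse prior in their supplement. Any action may lead to any state, and nothing generalizes between states. One might therefore expect that a constant fraction of the states must receive new actions.

In fact a polynomially small fraction suffices. New actions can keep the agent inside a small region where all the actions are good. The difficulty is that every proposal leaks probability to random states, and the actions added at those states leak in turn. We show how to build such a region, and prove that no strategy achieves a better exponent.

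## Setting and Results

Fix $\alpha>0$ and a finite set of rewards $\mathcal R\subset[0,1]$ that contains $1$ and has mean $\bar r<1$. There are $S$ states, including a start state $s_0$. An *outcome* is a pair of a reward and a next state, so there are $O=|\mathcal R|S$ outcomes. An action is a distribution over outcomes. Each state begins with one *initial action*, the uniform distribution, which is the mean of the prior.

A *request* at $s$ adds an action at $s$ only. This *proposal* is an independent draw from the Dirichlet distribution with all parameters equal to $\alpha/O$. A *strategy* chooses the state of each request after seeing all earlier proposals.[1]

Let $V$ be the optimal expected reward per step, over $H$ steps from $s_0$, once the requests are made. With no requests $V=\bar r$, and always $V\le1$. All limits are taken as $S\to\infty$, and $H$ may depend on $S$.

We call $B_0$ a *threshold* if the following hold for every fixed $\delta>0$.

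- Some strategy running in time polynomial in $S$ makes at most $S^{\delta}B_0$ requests and obtains $V\ge1-o(1)$ with probability $1-o(1)$.
- Every strategy making at most $S^{-\delta}B_0$ requests has $V\le\bar r+o(1)$ with probability $1-o(1)$.

**Theorem 1. (Long horizons)** *In the setting above, for every $\alpha>0$ and $H\ge S$, the number $S^{\beta(\alpha)}$ is a threshold, where*

$$
\beta(\alpha)=\begin{cases}\dfrac{1+\alpha}{2+\alpha}&0<\alpha\le\tfrac12,\\[2mm] \dfrac35&\tfrac12\le\alpha\le1,\\[2mm] \dfrac{1+2\alpha}{2+3\alpha}&\alpha\ge1.\end{cases}
$$

**Theorem 2. (All horizons)** *In the same setting, for $1\le\alpha\le(1+\sqrt5)/2$ and every $H$, the number $\min\{H^{1+\alpha},S^{\beta(\alpha)}\}$ is a threshold. For Dirichlet parameters $1/O$ this is $\min\{H^2,S^{3/5}\}$.*

**Theorem 3. (Non-adaptive rules and ELI)** *In the same setting, fix $\delta>0$ and let $H\to\infty$. If at most $S^{1-\delta}$ requests are placed independently of the proposals, then $V\le\bar r+o(1)$ with probability $1-o(1)$. This applies to ELI when it uses exact values and breaks ties independently of the proposals.*

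[1] We count only human effort, so the outcome distribution of a proposal is revealed at once. The lower bounds also apply to an agent that must learn it.

## Details of Related Methods

**ELI** This rule (Mandel et al. 2017) asks at the state maximizing
$$\frac1{|\mathcal A_s|+2}\sum_t\big(V_{max}(s,t)-\hat V(s,t)\big).$$
Here $\mathcal A_s$ is the current action set, $V_{max}$ is the value of the best conceivable action, and $\hat V$ estimates the current value. Its advantage is that it needs only the local gap at each state. Our model combines the Bayesian assumption of their Lemma 1 with the prior they give the learner on large outcome spaces.

**Growing Action Sets** Infinitely-armed bandits (Berry et al. 1997) concern drawing new actions at a single state. Halpern, Rong, and Saxena 2010 study when undiscovered actions can be found in an MDP, and Chandak et al. 2020 study adapting to actions as they arrive. Xu et al. 2025 pay to generate actions in a contextual problem and reuse them across similar contexts. Our savings have a different source, namely that new actions change which states are visited. We know of no earlier bounds on the optimal number of requests in our model.

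**Herding** The closest technical precedent is the herding attack on hash functions (Kelsey and Kohno 2006; Blackburn, Stinson, and Upadhyay 2012). It merges many chains into one by birthday collisions, and then searches for a link into the resulting tree. Our merging step is their diamond structure, and lengthening its leaves into paths is also their idea. Andreeva and Mennink 2011 bound the power of herding by counting collisions, as our lower bound does.

Hash chains are deterministic, however. The new issues here are the price of an accurate transition, the repair of leaks, and policies that tolerate leaks or exploit them. These issues determine $\beta(\alpha)$.

## Details of the Request Strategy

We write $A\lesssim A'$ if $A\le(\ln S)^cA'$ for large $S$, where $c$ depends only on $\alpha$, $\delta$ and $\mathcal R$. It suffices to prove the theorems for small $\delta$, so all budgets are at most $S$.

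**Proposals** By stick-breaking (Sethuraman 1994), a proposal can be generated as a sum of *atoms* with weights
$$w_i=U_i\prod_{j<i}(1-U_j).$$
The $U_i$ are independent $\mathrm{Beta}(1,\alpha)$ variables, and the atoms sit at independent uniform outcomes.

Let $K=\lceil6\ln S/\ln(1+1/\alpha)\rceil$. The expected weight beyond the first $K$ atoms is $(\alpha/(1+\alpha))^K\le S^{-6}$. By Markov's inequality and a union bound, with probability at least $1-1/S$,

$$\text{every proposal has all but }S^{-4}\text{ of its weight on its first }K\text{ atoms.}\tag{1}$$

For $x<1/2$, call an action *$x$-sharp* if one outcome of reward $1$ has probability at least $1-x$. The next state of that outcome is the action's *head*. Every other outcome is a *leak*.

Since $\Pr(U_1\ge1-x)=x^\alpha$, a proposal is $x$-sharp with probability at least $x^\alpha/|\mathcal R|$. Given that it is, its head is uniform by symmetry. So obtaining an $x$-sharp action with head in a prescribed set $Z$ takes an expected

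$$O\big(x^{-\alpha}S/|Z|\big)\text{ requests.}\tag{2}$$

**Plans** Our strategy builds a finite-memory controller. Each *node* is located at a state, and is given one action at that state and successor nodes for some of its outcomes. Several nodes may share a state. A node without an action is *open*. An outcome without a successor is a *failure*. The optimal policy is at least as good as any such controller.

**Funnels** An $(n,f,x)$-*funnel* consists of $n$ paths of $f$ nodes each, located at $nf$ distinct states. Each node has an $x$-sharp action whose head is the location of the next node, and each path ends in a further open node. We grow the paths forward, accepting only unused heads. If $n(f+1)\le S/2$, this takes an expected $O(nfx^{-\alpha})$ requests by (2).

**Merging** The following lemma joins open nodes into one.

**Lemma 1. (Merging)** *Let $k\le S/4$ and $\eta<1/2$. Any $k$ open nodes can be made the leaves of a tree of fewer than $2k$ nodes, in which heads lead to one open root within $\lceil\log_2k\rceil$ steps and all actions are $\eta$-sharp. This takes an expected $O(\eta^{-\alpha}\sqrt{Sk}\ln S)$ requests.*

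*Proof.* Form two groups of $\lfloor k/2\rfloor$ nodes, leaving at most one node for the next round. Let $t=\lceil\sqrt{S/k}\rceil$. At each node of the first group, collect $t$ actions that are $\eta$-sharp, with all heads in the group distinct. There are at most $S/2$ such heads.

Take the nodes of the second group in turn. At each, ask until an $\eta$-sharp action has a head collected by a still unmatched node of the first group. Match the two nodes, give each its action with that head, and create a common open successor there.

By (2), this round takes an expected
$$O\Big(\eta^{-\alpha}\Big(kt+\sum_{i\le k/2}\frac S{it}\Big)\Big)=O\big(\eta^{-\alpha}\sqrt{Sk}\ln S\big)$$
requests. It leaves $\lceil k/2\rceil$ open nodes. Repeat, and sum the geometrically decreasing costs. □

## Proof of the Upper Bounds

Let $\theta=\min\{1,\delta/(2\alpha)\}$ and $\eta=S^{-\theta}$. It suffices to obtain $1-V\lesssim\eta$ under (1), using an expected $\lesssim\eta^{-\alpha}B_0$ requests. By Markov's inequality, the budget $S^\delta B_0$ is then exhausted with probability $o(1)$.

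For $B_0=H^{1+\alpha}$, grow a single path of $H$ steps from $s_0$ using $(\eta/H)$-sharp actions. This takes an expected $O(\eta^{-\alpha}H^{1+\alpha})$ requests and gives $V\ge1-\eta$. The next lemma supplies the remaining upper bounds in Theorems 1 and 2.

**Lemma 2. (Closing the loop)** *Suppose $\alpha\ge1/2$ and $H$ is arbitrary, or $\alpha<1/2$ and $H\ge S$. An expected $\lesssim\eta^{-\alpha}S^{\beta(\alpha)}$ requests suffice to obtain $1-V\lesssim\eta$ whenever (1) holds.*

*Proof.* We use one construction with two choices of parameters.

- *Case I: $\alpha\ge1/2$.* Let $a=\max\{\alpha,1\}$, and set
$$n=\lceil S^{a/(2+3a)}\rceil,\qquad f=\lceil S^{1/(2+3a)}\rceil,\qquad x=\eta/f,\qquad \ell=1.$$
- *Case II: $\alpha<1/2$.* Let $u=S^{1/(2+\alpha)}$ and $\tau=u^{(1+2\alpha)/(1+\alpha)}$, and set
$$n=\lceil u^\alpha\rceil,\quad f=\lceil u^{1-\alpha}\rceil,\quad x=\eta/u,\quad f'=\lceil u^{1/(1+\alpha)}\rceil,\quad \ell=\lceil\tau u^{-\alpha}\rceil.$$

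In both cases $fx\le2\eta$ and $\ell\le H$.

*Construction.* Build an $(n,f,x)$-funnel, called the return funnel. In Case II also build an $(n,f',\eta/f')$-funnel, called the entry funnel. Merge all their open ends, together with a new node at $s_0$, into a root $z$.

In Case I let $z'=z$. In Case II grow a path of $\ell$ steps from $z$ with $(\eta/\tau)$-sharp actions, and let $z'$ be its open end.

Set $X_1=\{z'\}$ and $G=\lceil8/\theta\rceil$. For $g=1,\dots,G$, build *generation* $g$ as follows.

1. Merge the open nodes of $X_g$ into one root.
2. At this root, ask until an $\eta$-sharp action has its head at one of the $nf$ states of the return funnel.
3. Attach a copy of the route that follows heads from that funnel node to $z$, ending at $z$ itself. Copying needs no requests.
4. If $g<G$, *repair* the nodes of steps 1–3. To repair a node, give a new open successor to each leak among the $K$ most likely outcomes of its action. These successors form $X_{g+1}$. In Case II, do not repair the copies of funnel nodes.

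The controller starts at the node at $s_0$. After a failure it *waits*, using the initial action until it lands at the location of an entry node, and resumes from that node. In Case I the only entry node is the one at $s_0$. In Case II the entry nodes are those of the entry funnel. The expected length of a wait is thus at most $W$, where $W=S$ in Case I and $W=\tau\ge S/(nf')$ in Case II.

*Requests.* In Case I we have $|X_{g+1}|\le K(2|X_g|+f+\log_2S+2)$. As $G$ is constant, $|X_g|\lesssim f\le n$. Apart from $\eta^{-\alpha}$ and logarithmic factors, the funnel, the merges and step 2 cost
$$nf^{1+\alpha},\qquad\sqrt{Sn},\qquad S/(nf).$$
Each is $O(S^{(1+2a)/(2+3a)})=O(S^{\beta(\alpha)})$.

In Case II we have $|X_g|\lesssim1$. Apart from the same factors, the two funnels, the merges, the path from $z$ and step 2 cost
$$nfu^\alpha,\qquad n(f')^{1+\alpha},\qquad\sqrt{Sn},\qquad\ell\tau^\alpha,\qquad S/(nf).$$
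Each is $O(u^{1+\alpha})=O(S^{\beta(\alpha)})$.

*Failures.* A *lap* begins at $z$ and ends at the next return to $z$ or the next failure. It passes through generations $1,2,\dots$ in order, and moves to the next only by a leak.

One pass uses at most $f$ actions that are $x$-sharp and $O(\ln S)$ that are $\eta$-sharp. For large $S$, it therefore leaks with probability at most $\eta^{1/2}$. So all $G$ passes leak with probability at most $S^{-4}$. By (1), an outcome outside the $K$ most likely occurs in some pass with probability at most $GS^{-3}$. In Case II, the unrepaired funnel nodes and the path from $z$ add at most $Gfx+\ell\eta/\tau$.

A lap thus fails with probability at most $p$, where $p\lesssim S^{-3}$ in Case I and $p\lesssim\eta u^{-\alpha}$ in Case II. In both cases
$$pW/\ell\lesssim\eta.$$

*Value.* Let $L$ be the expected number of laps begun within $H$ steps, and $F$ the expected number of these that fail. A successful lap takes at least $\ell$ steps, so $L\le1+H/\ell+F$. Also $F\le pL$, and hence $F\le4pH/\ell$.

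An attempt to reach $z$ from the start or from an entry node fails with probability $\lesssim\eta$. So each failed lap causes at most two waits in expectation. A failure of the very first attempt loses at most $H$ reward. Finally, every step at a node earns reward $1$ with probability at least $1-\eta$. Therefore
$$1-V\lesssim\eta+2WF/H\lesssim\eta.\qquad\square$$

## Proof of the Lower Bounds

Let the strategy make exactly $B\ge1$ requests, padding if necessary. We let it see the stick-breaking atoms, which can only help it.

An *excursion* is a run of consecutive steps that use requested actions. Let $h(s)$ be the supremum, over all policies, of the expected length of an excursion from $s$. This is zero unless $s$ received a request. The initial action has mean reward $\bar r$ and a uniform next state, so

$$V\le\bar r+\frac{\max_sh(s)}H+\frac1S\sum_sh(s).\tag{3}$$

**The Request Graph** Regard each of the first $K$ atoms of a proposal as an *edge* from the requested state to the atom's next state. Reveal the $BK$ edges in order. The *surprisal* of an edge of weight $w$ is $\ln(1/w)$, and the surprisal of a path is the sum over its edges.

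A state is *mentioned* once it has received a request or been the target of an edge. An edge is *fresh* if its target was not yet mentioned, and is a *collision* otherwise. Fresh edges form a forest in which each state has at most one incoming edge. A *fresh path* is a path, possibly empty, in this forest.

Each edge is a collision with conditional probability at most $B(K+1)/S$. By Markov's inequality, with probability $1-o(1)$ the number of collisions is at most
$$m=\lceil(\ln S)^3B^2/S\rceil.$$

Let $N(x)$ count the edges of surprisal at most $x\le1$. Such an edge has $U_i\ge w_i\ge1-x$, so $\mathbb EN(x)\le BKx^\alpha$. With probability $1-o(1)$,
$$N(x)\le(\ln S)^3Bx^\alpha$$
at each of the finitely many values of $x$ used below. We call these bounds, together with (1), the *typical event*.

The *$j$-trimmed surprisal* of a path is its surprisal after deleting the $j$ largest terms. Given any $k$ states, the number of states with a fresh path to one of them of $j$-trimmed surprisal at most $q$ is at most

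$$N(x)+k(1+j+q/x).\tag{4}$$

Indeed, for each of the $k$ endpoints, the qualifying states all lie on the longest qualifying path. That path has at most $j+q/x$ edges of surprisal above $x$. The remaining edges of all $k$ paths number at most $N(x)$.

**Lemma 3. (Cycles are hard to follow)** *Fix an integer $j\ge0$, and numbers $q>0$ and $0<x\le1$. Let*
$$D=(\ln S)^3Bx^\alpha+(m+1)(1+j+q/x).$$
*Except with probability $BKD/S+o(1)$, every simple directed cycle contains a fresh path of $j$-trimmed surprisal greater than $q$.*

*Proof.* Just before revealing an edge from $s$, call a state *exposed* if it has a fresh path of $j$-trimmed surprisal at most $q$ to $s$ or to the source of an earlier collision. On the typical event, (4) shows that at most $D$ states are exposed at any time. The target of each edge is uniform given the past. So, except with the stated probability, no edge lands on an exposed state.

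Take a simple cycle, and let $e$, from $s$ to $v$, be its last revealed edge. The state $v$ was already mentioned, because it is the source of an edge of the cycle. Hence $e$ is a collision.

Follow the cycle from $v$ along fresh edges until the next collision, which may be $e$ itself. This path was revealed before $e$, and it ends at $s$ or at the source of an earlier collision. Since $v$ was not exposed, its $j$-trimmed surprisal exceeds $q$. □

**Lemma 4. (Excursions are short)** *Assume the typical event and one of the following.*

*(A) The conclusion of Lemma 3 holds with $j=0$ and $q=8\ln S$. Put $J=1$.*

*(B) It holds with $j=m$ and some $q>0$. Put $J=1+4\ln S/q$.*

*Let $0<y\le1$ and $T=(J+1)(m+N(y))+8\ln S/y$. If $T+1\le S$, then $\max_sh(s)\le2(T+1)$.*

*Moreover, call $s$ remote if it has no fresh path of surprisal at most $4\ln S$ to the source of a collision. Then remote states have $h(s)\lesssim B^{1/(1+\alpha)}$.*

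*Proof.* The *skeleton* consists of the states with a fresh path to the source of a collision. An edge is *skeletal* if it is a collision or a fresh edge into the skeleton. A *junction* is a state with at least two outgoing skeletal edges.

View the skeleton as a forest, with each collision attached to its source as a pendant leaf. These are the only leaves, so there are at most $m$ junctions. After a walk takes a non-skeletal edge, all its later edges are fresh and non-skeletal. Every walk is therefore a skeletal *prefix* followed by a fresh *suffix*.

Fix a policy and a starting state, and generate each transition by sampling an atom. Consider at most the first $S$ steps of the excursion. Call it *regular* if all of the following hold.

1. It uses only edges. By (1), this fails with probability at most $S^{-3}$.
2. It traverses no fresh path of surprisal above $4\ln S$. There are at most $S$ starting times, and at most $S$ fresh paths from any state. A path is followed with probability at most the product of its weights. So this fails with probability at most $S^{-2}$.
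3. The prefix edges that leave non-junctions have total surprisal at most $4\ln S$.

For the third condition, start a process at $1$. Multiply it by $1/w$ whenever the prefix leaves a non-junction along an edge of weight $w$, and set it to zero when the prefix ends. A non-junction has at most one outgoing skeletal edge, so this process is a nonnegative supermartingale. It exceeds $S^4$ with probability at most $S^{-4}$. In total, an excursion is irregular with probability at most $2S^{-2}$.

We claim that a regular prefix leaves each state at most $J$ times.

Under (A), a repeated state would give a simple cycle traversed consecutively. This cycle contains a fresh path of surprisal above $8\ln S$, which the walk traverses in at most two pieces. One piece violates condition 2.

Under (B), erase loops to decompose the prefix into simple cycles and one simple path. At most $m$ edges of each cycle leave junctions, so its other edges have total surprisal above $q$. By condition 3 there are at most $4\ln S/q$ cycles. This proves the claim.

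A regular prefix thus has at most $Jm$ steps from junctions, at most $JN(y)$ steps of surprisal at most $y$, and at most $4\ln S/y$ other steps. A regular suffix has at most $N(y)+4\ln S/y$ steps. So a regular excursion has at most $T$ steps.

Hence, from any state and under any policy, an excursion exceeds $T$ steps with probability at most $2S^{-2}\le1/2$. Applying this to successive blocks gives $\max_sh(s)\le2(T+1)$.

From a remote state, a regular excursion never takes a collision, so it is a fresh path. Its length is at most $N(y')+4\ln S/y'\lesssim B^{1/(1+\alpha)}$, where $y'=B^{-1/(1+\alpha)}$. Irregular excursions add at most $1+2S^{-2}\max_sh(s)\le2$ to the expectation. □

Write $\beta_0=(1+2\alpha)/(2+3\alpha)$. For every $\alpha>0$,
$$\frac12<\beta_0<\min\Big\{\frac23,\frac{1+\alpha}{2+\alpha}\Big\}.$$

*Proof of the lower bounds for $\alpha\ge1$.* Here $\beta(\alpha)=\beta_0$. Suppose that
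$$B\le S^{-\delta}\min\{H^{1+\alpha},\sqrt{SH},S^{\beta_0}\}.\tag{5}$$

Apply Lemma 3 with $j=0$, $q=8\ln S$ and $x=S^{-1/(2+3\alpha)}$. Since $m\lesssim S^{\alpha/(2+3\alpha)}$, we get $D\lesssim S^{1-\beta_0}$, and so $BKD/S\lesssim S^{-\delta}$. Thus (A) holds with probability $1-o(1)$.

Lemma 4 with $y=B^{-1/(1+\alpha)}$ gives
$$\max_sh(s)\lesssim B^2/S+B^{1/(1+\alpha)}.$$
By (5), this is $o(H)$. At most $B$ states have $h(s)>0$, so
$$\frac1S\sum_sh(s)\lesssim\frac{B^3}{S^2}+\frac{B^{(2+\alpha)/(1+\alpha)}}S\lesssim S^{-\delta}.$$
Now (3) gives $V\le\bar r+o(1)$.

For $H\ge S$, the minimum in (5) is $S^{\beta_0}$. This proves Theorem 1 for $\alpha\ge1$.

For Theorem 2, let $H_0=S^{\beta_0/(1+\alpha)}$. The inequality $H_0^{1+2\alpha}\le S$ is equivalent to $\alpha^2\le\alpha+1$, which we have assumed. So $\sqrt{SH}\ge H^{1+\alpha}$ for $H\le H_0$, and $\sqrt{SH}\ge H_0^{1+\alpha}=S^{\beta_0}$ for $H\ge H_0$. The middle term of (5) can therefore be dropped. □

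*Proof of the lower bound for $\alpha<1$.* In this range a strategy can afford to close useful cycles. We show that it cannot afford to repair them.

Here $\beta(\alpha)=\min\{3/5,(1+\alpha)/(2+\alpha)\}>\beta_0$. Let $B=\lfloor S^{\beta(\alpha)-\delta}\rfloor$, with $\delta$ small enough that $B\ge S^{\beta_0}$. Put
$$Y=S/B,\qquad C=B^2/S,\qquad\rho=\frac{1+2\alpha}{1+\alpha}\in(1,2).$$
Then $C\ge1$ and $m\lesssim C$. The bounds on $B$ give
$$C^2\le S^{-5\delta}Y,\qquad C\le S^{-2\delta}Y^\alpha,\qquad Y\le C^{1+1/\alpha}.\tag{6}$$

Apply Lemma 3 with
$$j=m,\qquad x=(S^\delta C)^{-1/\alpha},\qquad q=S^{-\delta}xY/C.$$
By (6), $q\le1$ and $D\lesssim S^{-\delta}Y$. So $BKD/S\lesssim S^{-\delta}$, and (B) holds with probability $1-o(1)$.

Take $y=(q/B)^{1/(1+\alpha)}$ in Lemma 4. Using (6) again,
$$
\begin{aligned}
T&\lesssim\frac Cq+\Big(\frac Bq\Big)^{1/(1+\alpha)}\\
&=S^{\delta+\delta/\alpha}\,\frac{C^2}Y\,C^{1/\alpha}+S^{\delta/\alpha}C^{\rho/\alpha}\\
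&\lesssim S^{-\delta/\alpha}Y^\rho.
\end{aligned}
$$
Since $Y^\rho\le Y^2\le S\le H$, the lemma applies and $\max_sh(s)=o(H)$.

Next count the states that are not remote. Use (4) with $k=m$, $j=0$, $q=4\ln S$ and $x=Y^{-1/(1+\alpha)}$. Their number is
$$\lesssim BY^{-\alpha/(1+\alpha)}+CY^{1/(1+\alpha)}=2SY^{-\rho}.$$
Treating these and the remote states separately,
$$\frac1S\sum_sh(s)\lesssim S^{-\delta/\alpha}+\frac{B^{(2+\alpha)/(1+\alpha)}}S\lesssim S^{-\delta}.$$
Now (3) gives $V\le\bar r+o(1)$, which completes the proof of Theorem 1. □

## Proof of Theorem 3

*Proof.* Condition on the locations of the $B\le S^{1-\delta}$ requests. The sources of the edges are then fixed, and their targets are independent and uniform.

The expected number of simple cycles is at most $\sum_{t\ge1}(BK/S)^t=o(1)$. For $t=\lceil2/\delta\rceil$, the expected number of walks with $t$ distinct edges is at most $(BK)^t/S^{t-1}=o(1)$. So with probability $1-o(1)$, there is no walk of $t$ edges.

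By (1), an excursion then lasts $t$ steps with probability at most $tS^{-4}$. Hence $\max_sh(s)\le2t$, and (3) gives
$$V\le\bar r+2t(1/H+B/S)=\bar r+o(1).$$

Now consider ELI with exact values. All states have the same outcome space, so $V_{max}(s,t)$ does not depend on $s$. Neither does the value of the initial action. Unrequested states therefore share the same positive gap, and no requested state has a larger one.

Unrequested states also have strictly fewer actions, so they have strictly the highest score. ELI's first $S$ requests thus go to distinct states, in an order set by its tie-breaking. The first part of the theorem applies. □

## Limitations

The thresholds are determined only up to factors $S^{o(1)}$. For $\alpha$ outside $[1,(1+\sqrt5)/2]$, we have not determined the threshold at every intermediate horizon. The lower bounds use the uniform initial action, and we have not proved them when the initial actions are themselves drawn from the prior. The results are asymptotic in $S$ and concern an expert who follows the prior, so they do not conflict with ELI's performance on the small simulated domains of Mandel et al. 2017.
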